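# On Unbounded Kernels and the Limits of $L_p$- and Risk Consistency of Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines with a convex loss of growth type $p$ are known to be $L_p$- and risk consistent under mild assumptions, provided that the kernel $k$ is bounded. We determine how far boundedness can be relaxed. Let $k$ be continuous and strictly positive definite, and put $\kappa(x)=\sqrt{k(x,x)}$. If only $\mathbb E\kappa(X)^p<\infty$ is assumed, then a consistent way of choosing the regularization parameter exists if and only if $k(x,x')=o(\kappa(x'))$ as $\kappa(x')\to\infty$, for every $x$. This fails for the sum of a Gaussian and a linear kernel and for the ReLU neural tangent kernel. For such kernels, no method that returns a kernel expansion over the sample is consistent. For the exponential kernel, a data-dependent choice is consistent, but no deterministic one is. Under a moment of order $q>p$, every null sequence with $\liminf n\lambda_n^{\max\{1,\,pq/(2q-2p)\}}>0$ gives consistency, and the exponent $pq/(2q-2p)$ is optimal.

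**Keywords:** consistency, lower bounds, regression, unbounded kernels, support vector machines

## 1 Introduction

In non-parametric regression, one observes a sample $D_n=((x_1,y_1),\dots,(x_n,y_n))$ of independent copies of a pair $(X,Y)$ with unknown distribution $P$ on $\mathcal X\times\mathbb R$, and builds a predictor $f_n$ from it. Given a loss $L$, a function $f$ has the *risk* $\mathcal R_P(f):=\mathbb E L(Y,f(X))$. The smallest risk of a measurable function is the *Bayes risk* $\mathcal R^*$, and a function $f^*$ attaining it is a *Bayes function*. The predictors are *risk consistent* if $\mathcal R_P(f_n)\to\mathcal R^*$, and *$L_p$-consistent* if $\|f_n-f^*\|_{L_p(P_X)}\to0$, both in probability.

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and let $\mathcal R_{D_n}$ denote the empirical risk. The *support vector machine* (SVM) is
$$f_{D_n,\lambda}:=\arg\min_{f\in H}\ \mathcal R_{D_n}(f)+\lambda\|f\|_H^2 .$$
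Building on Christmann and Steinwart (2007), Köhler (2024, Theorem 4.1 and Corollary 4.3) proved the following.

**Theorem 1.1 (Köhler).** *Let $L$ be convex, distance-based and of growth type $p\in[1,\infty)$. Let $k$ be bounded and measurable, and let $H$ be separable and a dense subspace of $L_p(P_X)$. Suppose that $\mathbb E|Y|^p<\infty$ and that $f^*$ is almost surely unique. If $\lambda_n\to0$ and $n\lambda_n^{p^*}\to\infty$, where $p^*=\max\{p+1,p(p+1)/2\}$, then $f_{D_n,\lambda_n}$ is $L_p$- and risk consistent.*

Boundedness excludes many common kernels on $\mathbb R^d$. It also looks dispensable, because the inclusion $H\subseteq L_p(P_X)$ already makes the risk finite and continuous on $H$. Indeed, without boundedness, each single $P$ still admits a sequence $(\lambda_n)$ that works (Remark 3.6). The question is whether one rule works for all $P$.

Section 3 answers this by a necessary and sufficient condition on the kernel. The lower bound applies to every way of tuning an SVM, and to every other method whose output has the form $\sum_i\alpha_ik(\cdot,x_i)$. Section 4 shows that deterministic sequences are strictly weaker than data-dependent ones. With $\kappa(x):=\sqrt{k(x,x)}$, the table shows when consistency can be achieved if boundedness is replaced by $\mathbb E\kappa(X)^p<\infty$.

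| Kernel | Deterministic $\lambda_n$ | Data-dependent $\lambda_n$ |
|---|---|---|
| bounded | yes | yes |
| exponential; fractional Brownian with Hurst index above $1/2$ | no | yes |
| Gaussian plus linear; ReLU kernels | no | no |

Section 4 also finds the smallest moment of $\kappa(X)$ that can replace boundedness in Theorem 1.1 with no other change. Its order is $3$ for the least squares loss and $4/3$ for the pinball loss.

Earlier work on unbounded kernels at this level of generality concerns the population problem. De Vito et al. (2004) studied the regularized minimizers, and Carmeli et al. (2006) characterized the inclusion $H\subseteq L_p$. Recently, Cribeiro-Ramallo et al. (2026) characterized the unbounded kernels whose RKHS is dense in $L_p$. Our results show that denseness does not make a kernel suitable for learning. Error bounds for ridge regression that allow unbounded features, such as those of Hsu et al. (2014), impose further conditions on the design. The closest lower bounds we know are those for linear predictors by Shamir (2015) and Mourtada et al. (2021). They also exploit rare inputs, but their distributions change with $n$, so they do not rule out consistency.

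We do not study learning rates. Each of our counterexamples is one fixed distribution for which the error does not tend to zero.

## 2 Prerequisites

The following is in force throughout.

**Assumption 2.1.**

(i) $\mathcal X$ is a complete separable metric space without isolated points.

(ii) $k$ is continuous and strictly positive definite. In particular, $H$ is separable.

(iii) $L(y,t)=\psi(y-t)$ for a convex $\psi\colon\mathbb R\to[0,\infty)$ with $\psi(0)=0$. The loss has growth type $p\in[1,\infty)$, that is, $c|r|^p-1\le\psi(r)\le c'(|r|^p+1)$ for some $c,c'>0$ and all $r$.

The positive results use (i) and (ii) only through the measurability of $k$ and the separability of $H$.

Write $\Phi(x):=k(\cdot,x)$, so that $|f|\le\|f\|_H\,\kappa$ for $f\in H$. For $F\subseteq\mathcal X$, let $V(F)$ be the linear span of $\Phi(F)$. If $F$ is finite, $\Pi_F$ denotes the orthogonal projection onto $V(F)$. Every function on a finite set $F$ has exactly one interpolant in $V(F)$, and $\Pi_Ff$ is the interpolant of $f|_F$.

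**Definition 2.2.** $\mathcal P_H$ is the class of all $P$ such that $\mathbb E|Y|^p<\infty$, the Bayes function is almost surely unique, and $H$ is a dense subspace of $L_p(P_X)$. For $q\in[p,\infty)$, $\mathcal P_q$ is the class of all $P\in\mathcal P_H$ with $\mathbb E\kappa(X)^q<\infty$.

Thus $\mathcal P_H$ is given by the hypotheses of Theorem 1.1 without boundedness. For $P\in\mathcal P_H$ and $f_n\in L_p(P_X)$, Köhler (2024, Theorems 3.2 and 3.4, Remark 3.3) showed that $f^*\in L_p(P_X)$ and
$$\mathcal R_P(f_n)\to\mathcal R^*\quad\Longleftrightarrow\quad\|f_n-f^*\|_{L_p(P_X)}\to0 .$$
The two types of consistency therefore coincide, and we simply say *consistent*. A method is *consistent on* a class if it is consistent for each member.

**Definition 2.3.** A *kernel expansion method* is a sequence of measurable maps $D_n\mapsto f_{D_n}\in H$ with $f_{D_n}\in V(\{x_1,\dots,x_n\})$.

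By the representer theorem, this covers SVMs with any data-dependent $\lambda$, including one chosen by cross-validation. It also covers minimum norm interpolation, spectral regularization, Nyström methods with centres taken from the sample, and kernel gradient descent from zero with any stopping rule.

## 3 Consistency with Data-Dependent Regularization

A sample says nothing about a part of $P_X$ whose mass is far below $1/n$. We therefore measure how large a function can be on such a part. For a finite Borel measure $\nu$ on $\mathcal X$, put
$$[\nu]_q:=\int\kappa^q\,d\nu,\qquad[\nu]_H:=\sup_{\|f\|_H\le1}\int|f|^p\,d\nu\ \le\ [\nu]_p .$$
By the closed graph theorem, $H\subseteq L_p(\nu)$ holds exactly when $[\nu]_H<\infty$. For $s\in\{p,H\}$, $\delta>0$ and $f\in H$, define
$$N_{s,\delta}(f):=\sup\{\|f\|_{L_p(\nu)}:\ \nu(\mathcal X)\le\delta,\ [\nu]_s\le1\},\qquad N_s(f):=\lim_{\delta\downarrow0}N_{s,\delta}(f).$$
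These are seminorms bounded by $\|\cdot\|_H$, and they do not depend on $P$. We use them to add a test to ordinary hold-out validation.

**Definition 3.1.** Let $s\in\{p,H\}$, $n\ge2$ and $M_n:=\lceil\log n\rceil$. Split $D_n$ into its first $\lceil n/2\rceil$ observations $D'$ and the rest $D''$. For $1\le m\le M_n$, the candidate $f_{D',1/m}$ *passes* if
$$\|f_{D',1/m}\|_H\le M_n\quad\text{and}\quad N_{s,1/M_n}(f_{D',1/m})\le1/m .$$
The *$s$-screened SVM* is the first passing candidate that minimizes $\mathcal R_{D''}$ among the passing candidates. It is $0$ if none passes.

### 3.1 Consistency under a moment of order $p$

**Theorem 3.2.** *The following are equivalent.*

(i) *For every $x\in\mathcal X$,*
$$\frac{k(x,x')}{\kappa(x')}\to0\qquad\text{as }\kappa(x')\to\infty. \tag{C}$$

(ii) *The $p$-screened SVM is consistent on $\mathcal P_p$.*

(iii) *Some kernel expansion method is consistent on $\mathcal P_p$.*

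*Suppose that (C) fails and that a kernel expansion method is consistent for all finitely supported $P\in\mathcal P_p$. Then there is a $P\in\mathcal P_p$ with $\mathcal R^*=0$ and $\mathbb E\exp(Y^2)<\infty$ such that $\|f_{D_n}-f^*\|_{L_p(P_X)}\to\infty$ in probability along a subsequence.*

Bounded kernels satisfy (C) vacuously. The last statement shows that the failure is not caused by heavy-tailed outputs. In the examples, $\mathcal X=\mathbb R^d$.

**Example 3.3 (kernels violating (C)).** For $k(x,x')=e^{-|x-x'|^2/2}+\langle x,x'\rangle$ and $x\neq0$, we have $k(x,tx)/\kappa(tx)\to|x|$ as $t\to\infty$.

Next, let $\tilde x:=(x,1)$ and let $\vartheta$ be the angle between $\tilde x$ and $\tilde x'$. The arc-cosine kernel (Cho and Saul, 2009) and the neural tangent kernel (Jacot et al., 2018) of a two-layer ReLU network are
$$k_1(x,x')=\frac{|\tilde x||\tilde x'|}{\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad k_2(x,x')=k_1(x,x')+\frac{\pi-\vartheta}{\pi}\langle\tilde x,\tilde x'\rangle .$$
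Both are strictly positive definite, since the features $\omega\mapsto\langle\omega,\tilde x\rangle_+$ of $k_1$ have their kinks on distinct hyperplanes. As $|x'|\to\infty$, the ratio $k(0,x')/\kappa(x')$ tends to $1/\pi$ for $k_1$ and to $1/(\pi\sqrt2)$ for $k_2$.

For all three kernels, $\kappa(x)$ has order $1+|x|$. Hence no kernel expansion method based on one of them is consistent in least squares regression for all $P$ with $\mathbb E|X|^2+\mathbb EY^2<\infty$.

**Example 3.4 (kernels satisfying (C)).** Let $w$ be continuous, positive and unbounded. The *weighted Gaussian kernel*
$$k(x,x')=w(x)w(x')e^{-|x-x'|^2/2}$$
satisfies (C), because $\kappa=w$ and $w(x')\to\infty$ forces $|x'|\to\infty$. The choice $w(x)=e^{|x|^2/2}$ gives the *exponential kernel* $e^{\langle x,x'\rangle}$. The *fractional Brownian kernel*
$$k(x,x')=1+\tfrac12\big(|x|^\alpha+|x'|^\alpha-|x-x'|^\alpha\big),\qquad0<\alpha<2,$$
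also satisfies (C), because $k(x,x')=O(1+|x'|^{\alpha-1})$ as $|x'|\to\infty$, while $\kappa(x')\ge|x'|^{\alpha/2}$.

### 3.2 Consistency without a moment condition on the kernel

We now delete boundedness from Theorem 1.1 without any replacement.

**Theorem 3.5.** *The following are equivalent.*

(i) *$N_H\equiv0$.*

(ii) *The $H$-screened SVM is consistent on $\mathcal P_H$.*

(iii) *Some kernel expansion method is consistent on $\mathcal P_H$.*

*These statements imply (C). They hold whenever the bounded functions in $H$ are dense in $H$.*

The exponential kernel has this last property. Its RKHS consists of the power series $\sum_\beta f_\beta x^\beta$ with $\sum_\beta\beta!f_\beta^2<\infty$. It contains $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$ for all $\omega\in\mathbb R^d$. An $f$ orthogonal to all of these extends to an entire function with $f(i\omega)=0$ for all $\omega$, so $f=0$.

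**Remark 3.6.** For every kernel and every $P\in\mathcal P_H$, Lemma A.3 and a diagonal argument give a sequence $(\lambda_n)$, depending on $P$, for which the SVM is consistent. So good regularization parameters exist even if (C) fails, but they cannot be found from the data.

## 4 Consistency with Deterministic Regularization

We return to the setting of Theorem 1.1, in which the numbers $\lambda_n>0$ are fixed in advance. For $q\in[p,\infty)$, put
$$\theta:=\frac2p-\frac2q .$$

### 4.1 A sufficient condition

Any moment of order above $p$ restores consistency, whether or not (C) holds.

**Theorem 4.1.** *Let $q>p$. If $\lambda_n\to0$ and $\liminf_n\lambda_nn^{\min\{1,\theta\}}>0$, then $f_{D_n,\lambda_n}$ is consistent on $\mathcal P_q$.*

### 4.2 A matching lower bound

The lower bound concerns kernels for which interpolation at one or two remote points can overshoot by an arbitrary factor.

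**Definition 4.2.** The kernel is *amplifying* if for every $\Gamma>1$ there is a $c>0$ with the following property. For all sufficiently large $W$, there are a set $Z$ of one or two points, a point $x$ and a function $g\in V(Z)$ such that

(a) $\kappa\le W$ on $Z\cup\{x\}$;

(b) all eigenvalues of $(k(z,z'))_{z,z'\in Z}$ are at least $cW^2$;

(c) $|g|\le1$ on $Z$ and $|g(x)|\ge\Gamma$.

**Proposition 4.3.** *All weighted Gaussian kernels from Example 3.4 are amplifying, however slowly $w$ grows. So are the fractional Brownian kernels with $1<\alpha<2$.*

**Theorem 4.4.** *Let $k$ be amplifying and satisfy (C), and let $q\ge p$. If $f_{D_n,\lambda_n}$ is consistent on $\mathcal P_q$, then $\lambda_n\to0$ and $\liminf_n\lambda_nn^\theta>0$. In particular:*

(i) *No deterministic sequence gives consistency on $\mathcal P_p$.*

(ii) *If $0<\theta\le1$, which holds whenever $q>p\ge2$, the condition in Theorem 4.1 is necessary and sufficient.*

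For the exponential kernel, Theorem 1.1 without boundedness is thus false for every deterministic sequence. By Theorem 3.5, it becomes true with a data-dependent choice of $\lambda$. If the condition on $(\lambda_n)$ in Theorem 1.1 is kept, the exact requirement on the kernel is as follows.

**Corollary 4.5.** *Let $q\ge p$. Theorem 1.1 remains true with boundedness of $k$ replaced by $\mathbb E\kappa(X)^q<\infty$ if and only if*
$$q\ \ge\ (p+1)\min\Big\{1,\frac{2p}{p+2}\Big\}.$$

## 5 Discussion

The $p$-th moment of $\kappa(X)$ is the critical assumption for kernel methods with a loss of growth type $p$. Under any higher moment, deterministic regularization suffices. At order $p$, condition (C) decides whether consistency is possible at all, and even then the data may be needed to choose $\lambda$. The obstruction lies in the form of the predictor. On $\mathbb R^d$, an SVM with the Gaussian kernel is consistent for all our counterexamples.

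Some questions remain open. We have not characterized all kernels that admit a deterministic sequence on $\mathcal P_p$. For $\theta>1$, which requires $p<2$, Theorems 4.1 and 4.4 leave a gap. Our counterexamples also have purely atomic marginals, and we make no claim about classes of marginals with densities.

## A Proofs

### A.1 Auxiliary results

The letter $C$ denotes constants that may change from line to line. Assumption 2.1(iii) gives
$$\psi(r)\le C(1+|r|^p),\qquad|r|^p\le C(1+\psi(r)),\qquad|\xi|\le C(1+|r|)^{p-1}\ \text{ for }\xi\in\partial\psi(r).\tag{1}$$
The last bound follows from the subgradient inequality at $r\pm(1+|r|)$.

Let $P\in\mathcal P_H$. By (1) and Hölder's inequality,
$$f\mapsto\psi(Y-f(X))\ \text{ is continuous from }L_p(P_X),\text{ and hence from }H,\text{ into }L_1(P).\tag{2}$$
Denseness therefore gives $\inf_H\mathcal R_P=\mathcal R^*$. Moreover, $\mathcal R_P+\lambda\|\cdot\|_H^2$ has a unique minimizer $f_{P,\lambda}$ in $H$, and $\mathcal R_P(f_{P,\lambda})\to\mathcal R^*$ as $\lambda\to0$.

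For $T>0$, the function $\psi_T:=\min\{\psi,T\}$ is Lipschitz. We write $\mathcal R^T_P$ and $\mathcal R^T_{D_n}$ for the corresponding risks. In Lemmas A.1 to A.3, $P\in\mathcal P_H$ is fixed.

**Lemma A.1.** *The infimum of $\mathcal R^T_P$ over all measurable functions tends to $\mathcal R^*$ as $T\to\infty$.*

*Proof.* For almost every $x$, the inner risk $t\mapsto\int\psi(y-t)\,P(dy|x)$ is finite and continuous. Let $c(x)$ be its infimum, and define $c_T(x)$ in the same way from $\psi_T$. Both infima can be taken over the rationals, so they are measurable. Selecting the first rational $\varepsilon$-minimizer shows that $\int c\,dP_X=\mathcal R^*$.

Fix $x$ and choose $(1/T)$-minimizers $t_T$ of the truncated inner risks, $T\in\mathbb N$. A subsequence converges to some $t\in[-\infty,\infty]$. With $\psi(\pm\infty):=\infty$, Fatou's lemma gives
$$\lim_Tc_T(x)\ge\int\psi(y-t)\,P(dy|x)\ge c(x).$$
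Thus $c_T\uparrow c$. Since $\mathcal R_P(f)\ge\mathcal R_P^T(f)\ge\int c_T\,dP_X$, monotone convergence finishes the proof. ∎

**Lemma A.2.** *For all $T,B>0$, almost surely,*
$$\sup_{\|f\|_H\le B\sqrt n}\big|\mathcal R^T_{D_n}(f)-\mathcal R^T_P(f)\big|\to0 .$$

*Proof.* Let $\Lambda$ be the Lipschitz constant of $\psi_T$, and let $\eta>0$. Choose $K$ with $P_X(\kappa>K)\le\eta$, and put $\chi:=\mathbf 1_{\{\kappa\le K\}}$. By the strong law of large numbers, multiplying the loss by $\chi(x)$ changes the upper limit of the supremum by at most $2T\eta$.

By separability and dominated convergence, there is a finite-dimensional subspace $U\subseteq H$ such that the projection $\Pi^\perp$ onto $U^\perp$ satisfies $\mathbb E[\chi(X)\|\Pi^\perp\Phi(X)\|_H^2]\le\eta^2$. The ball of radius $B\sqrt n$ in $U$ has an $(\eta/K)$-net whose size is polynomial in $n$.

For $g$ in this net, let $\Delta_g$ be the supremum of the absolute difference between the empirical and the true mean of $\chi(x)\psi_T(y-g(x)-h(x))$, taken over $h\in U^\perp$ with $\|h\|_H\le B\sqrt n$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
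$$\mathbb E\Delta_g\le\frac T{\sqrt n}+4\Lambda B\sqrt n\ \mathbb E\Big\|\frac1n\sum_i\sigma_i\chi(x_i)\Pi^\perp\Phi(x_i)\Big\|_H\le\frac T{\sqrt n}+4\Lambda B\eta .$$
By McDiarmid's inequality, $\Delta_g>\mathbb E\Delta_g+\eta$ has probability at most $e^{-2n\eta^2/T^2}$. These probabilities remain summable after a union bound over the net.

Replacing the $U$-component of $f$ by a nearest net point changes each mean by at most $\Lambda\eta$. By the Borel–Cantelli lemma, the upper limit in question is almost surely at most $(2T+4\Lambda B+1+2\Lambda)\eta$. Let $\eta\to0$. ∎

The next lemma is an instance of epi-consistency (King and Wets, 1991).

**Lemma A.3.** *For fixed $\lambda>0$, almost surely $\|f_{D_n,\lambda}-f_{P,\lambda}\|_H\to0$.*

*Proof.* Put $f_n:=f_{D_n,\lambda}$ and $J:=\mathcal R_P+\lambda\|\cdot\|_H^2$. Almost surely,
$$\limsup_n\big(\mathcal R_{D_n}(f_n)+\lambda\|f_n\|_H^2\big)\le J(f_{P,\lambda}),$$
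and the conclusion of Lemma A.2 holds for $B=1$ and all $T\in\mathbb N$. We work on this event.

The sequence $(f_n)$ is bounded. Every subsequence therefore has a further subsequence along which $f_n\to f$ weakly and $\|f_n\|_H\to\rho\ge\|f\|_H$. Weak convergence implies pointwise convergence, so $\mathcal R^T_P(f_n)\to\mathcal R^T_P(f)$. By Lemma A.2, $\mathcal R^T_P(f)+\lambda\rho^2\le J(f_{P,\lambda})$. Letting $T\to\infty$ gives $f=f_{P,\lambda}$ and $\rho=\|f\|_H$, so the convergence is strong. ∎

Both lower bounds build a distribution in stages. They combine two classical ideas: hiding a remote mass from the sample (Bahadur and Savage, 1956), and defeating a method at a sparse sequence of sample sizes (Devroye, 1982).

Let $[r_-,r_+]$ be the zero set of $\psi$, and put $Q_t:=\frac12(\delta_{t+r_-}+\delta_{t+r_+})$. The inner risk of $Q_t$ vanishes at $t$ and nowhere else.

A *labelled measure* is a finite measure $\mu$ with countably many atoms and no other mass, together with a real function $\ell$ on its atoms. Let $P_\mu$ have marginal $\mu/\mu(\mathcal X)$ and conditional distributions $Q_{\ell(x)}$. It has Bayes risk $0$ and the unique Bayes function $\ell$. If $\mu'\le\mu$ carries the same labels and $\mu'(\mathcal X)\ge1$, then $P_\mu$ is a mixture that gives $P_{\mu'}$ weight at least $1-(\mu-\mu')(\mathcal X)$. Hence, for every event $E$,
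$$P_\mu^n(E)\ge P_{\mu'}^n(E)-n\,(\mu-\mu')(\mathcal X).\tag{3}$$

Fix $s=H$ or $s=q\ge p$. The *cost* of a labelled measure $\nu$ is
$$\nu(\mathcal X)+\int|\ell|^p\,d\nu+[\nu]_s .$$
It is countably subadditive and at least $[\nu]_H$.

Start from a unit mass $\mu_0$ at one point, with label $0$. At stage $j\ge1$, choose a sample size $n_j>n_{j-1}$, where $n_0:=0$. Also choose a finitely supported labelled measure $\nu_j$ whose support avoids the support $F_{j-1}$ of $\mu_{j-1}$. Put $\mu_j:=\mu_{j-1}+\nu_j$ and $\mu:=\lim_j\mu_j$.

**Lemma A.4.** *There are budgets $\varepsilon_j\in(0,2^{-j}]$, each depending only on the stages before $j$, with the following property. If every $\nu_j$ has cost at most $\varepsilon_j$, then $\mu(\mathcal X)\le2$, $P_\mu\in\mathcal P_s$, and*
$$P_\mu^{n_j}(E)\ge P_{\mu_j}^{n_j}(E)-2^{-j}\qquad\text{for all }j\text{ and all events }E .$$

*Proof.* For $x\in F_j$, let $e_{j,x}\in V(F_j)$ interpolate $\mathbf 1_{\{x\}}$ on $F_j$. Put $G_j:=\max_{x\in F_j}\|e_{j,x}\|_H^p$, $\varepsilon_1:=1/2$ and
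$$\varepsilon_{j+1}:=\tfrac12\min\{\varepsilon_j,\ 2^{-j}/n_j,\ 2^{-j}/G_j\}.$$
Then $\mu-\mu_j$ has cost at most $2\varepsilon_{j+1}$. For $j=0$, this gives $\mu(\mathcal X)\le2$, $\mathbb E|Y|^p<\infty$, $[\mu]_s<\infty$ and $H\subseteq L_p(\mu)$. The inequality for events follows from (3).

For $x\in F_j$,
$$\int|e_{j,x}-\mathbf 1_{\{x\}}|^p\,d\mu\le G_j[\mu-\mu_j]_H\le2^{-j}.$$
So the closure of $H$ in $L_p(\mu)$ contains the indicators of all atoms, and $H$ is dense. ∎

### A.2 Proofs for Section 3

We first relate (C) to $N_p$. Let
$$S_\delta(f):=\sup_x\frac{|f(x)|^p}{\delta^{-1}+\kappa(x)^p}.$$
Point masses show that $S_\delta(f)\le N_{p,\delta}(f)^p$, and integration shows that $N_{p,\delta}(f)^p\le2S_\delta(f)$. Since $|f|\le\|f\|_H\kappa$, we have $S_\delta(f)\to0$ as $\delta\to0$ exactly when $f(x)=o(\kappa(x))$ as $\kappa(x)\to\infty$. The zero set of $N_p$ is a closed subspace, and $V(\mathcal X)$ is dense in $H$. Hence (C) is equivalent to $N_p\equiv0$.

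Moreover, $N_p\le N_H$, and $N_H$ vanishes on bounded functions. This gives the last two assertions of Theorem 3.5.

The screened SVM is a kernel expansion method. Theorems 3.2 and 3.5 therefore follow from the next two propositions, in which $s\in\{p,H\}$.

**Proposition A.5.** *If $N_s\equiv0$, then the $s$-screened SVM is consistent on $\mathcal P_s$.*

*Proof.* Fix $P\in\mathcal P_s$. Write $f_m:=f_{D',1/m}$ and $T_n:=M_n^{p+2}$.

*Step 1: a fixed candidate.* Fix $m$. By Lemma A.3, $f_m\to f_{P,1/m}$ in $H$ almost surely, and so
$$N_{s,1/M_n}(f_m)\le N_{s,1/M_n}(f_{P,1/m})+\|f_m-f_{P,1/m}\|_H\to0 .$$
Thus $f_m$ eventually passes. By (2), the losses of $f_m$ converge in $L_1(P)$ to that of $f_{P,1/m}$. This implies $\mathcal R_P(f_m)-\mathcal R^{T_n}_P(f_m)\to0$. Markov's inequality conditional on $D'$ and the law of large numbers also give
$$\mathcal R_{D''}(f_m)\to\mathcal R_P(f_{P,1/m})\quad\text{in probability.}$$

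*Step 2: tails of passing candidates.* Let $f_m$ pass, and put $A:=\{(x,y):\psi(y-f_m(x))>T_n\}$. By (1), $\mathcal R_P(f_m)\le CM_n^p$, where $C$ depends on $P$ but not on $m$, $n$ or the sample. Hence $P(A)\le1/M_n$ for large $n$.

Let $b:=\max\{1,[P_X]_s\}$, and let $\nu$ be the $\mathcal X$-marginal of $P|_A$ divided by $b$. Then $\nu(\mathcal X)\le1/M_n$ and $[\nu]_s\le1$, so $\int_A|f_m|^p\,dP\le bm^{-p}$. Consequently,
$$\mathcal R_P(f_m)-\mathcal R^{T_n}_P(f_m)\le C\int_A\big(1+|y|^p+|f_m(x)|^p\big)\,dP\le o(1)+Cbm^{-p},$$
with $o(1)$ uniform in $m$ and in the sample. Use this bound for $m>m_0$ and Step 1 for $m\le m_0$, and then let $m_0\to\infty$. It follows that $\mathcal R_P-\mathcal R_P^{T_n}$ tends to $0$ almost surely, uniformly over the passing candidates.

*Step 3: validation.* Conditional on $D'$, the expectation of $\max_{m\le M_n}|\mathcal R^{T_n}_{D''}(f_m)-\mathcal R^{T_n}_P(f_m)|$ is at most $M_nT_n/\sqrt{\lfloor n/2\rfloor}$, which tends to $0$. For every fixed $m$, the selected function $\hat f$ thus satisfies
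$$\mathcal R_P(\hat f)\le\mathcal R_{D''}(\hat f)+o_P(1)\le\mathcal R_{D''}(f_m)+o_P(1)=\mathcal R_P(f_{P,1/m})+o_P(1).$$
Let $m\to\infty$. ∎

**Proposition A.6.** *Let $N_s\not\equiv0$, and let a kernel expansion method be consistent for all finitely supported members of $\mathcal P_s$. Then there are $P\in\mathcal P_s$, with $\mathcal R^*=0$ and $\mathbb E\exp(Y^2)<\infty$, and sample sizes $n_1<n_2<\dots$ such that*
$$P^{n_j}\Big(\|f_{D_{n_j}}-f^*\|^p_{L_p(P_X)}\ge j^p/2\Big)\ge1-3\cdot2^{-j}.$$

*Proof.* *Step 1: one new label can make $N_s$ arbitrarily large.* By the theorems of Hahn–Banach and Riesz, there is a $u\in H\setminus\{0\}$ with $|\langle u,f\rangle|\le N_s(f)$ for all $f\in H$.

If $u\in V(\mathcal X)$, its representation as a kernel expansion is unique. In that case, remove from $\mathcal X$ one point with a nonzero coefficient and call the rest $\mathcal X'$. Otherwise put $\mathcal X':=\mathcal X$. In both cases $\mathcal X'$ is dense and $u\notin V(\mathcal X')$.

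Let $F\subset\mathcal X'$ be finite and labelled, with interpolant $f^0\in V(F)$. The continuous function $u-\Pi_Fu$ vanishes on $F$ but not everywhere. It is therefore nonzero at some $z\in\mathcal X'\setminus F$. The function $g:=\Phi(z)-\Pi_F\Phi(z)$ vanishes on $F$, and
$$\langle u,g\rangle=(u-\Pi_Fu)(z)\ne0 .$$
So $f^0+tg\in V(F\cup\{z\})$ fits the labels on $F$ for every $t$, and $N_s(f^0+tg)\to\infty$ as $t\to\infty$.

*Step 2: finitely supported witnesses.* Let $N_s(f)>a$, $\delta\in(0,1]$, and let $F\subset\mathcal X$ be finite. We claim that some finitely supported $\nu$ on $\mathcal X'\setminus F$ satisfies
$$\nu(\mathcal X)\le\delta,\qquad[\nu]_s\le2,\qquad\|f\|_{L_p(\nu)}>a .$$
By definition, there is a $\nu'$ with $\nu'(\mathcal X)\le\delta$, $[\nu']_s\le1$ and $\|f\|_{L_p(\nu')}>a$. By tightness, we may assume that its support is compact.

The map $\Phi$ is continuous and $\mathcal X'\setminus F$ is dense. For each $\eta>0$, there is thus a measurable map $\pi$ from this support into a finite subset of $\mathcal X'\setminus F$ with $\|\Phi(\pi(x))-\Phi(x)\|_H\le\eta$. Passing from $\nu'$ to its image under $\pi$ changes the $L_p$-norm of $\kappa$ by at most $\eta$, and that of any $h\in H$ by at most $\eta\|h\|_H$. A small $\eta$ proves the claim.

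*Step 3: the stages.* We apply Lemma A.4, with all atoms in $\mathcal X'$. At stage $j$, put $\tau:=\varepsilon_j/6$. By Step 1, there are a new point $z$ and a function $f_j\in V(F_{j-1}\cup\{z\})$ that fits all earlier labels and satisfies
$$N_s(f_j)>(j+1)\tau^{-1/p}.$$
Give $z$ the label $f_j(z)$. Give it a mass $a_j>0$ so small that $a_j\delta_z$ has cost at most $\varepsilon_j/2$ and $a_j\int e^{y^2}\,dQ_{f_j(z)}(y)\le2^{-j}$. Put $\mu_j':=\mu_{j-1}+a_j\delta_z$.

The distribution $P_{\mu_j'}$ is finitely supported, belongs to $\mathcal P_s$, and has the Bayes function $f_j$. Under it, the method takes values in the finite-dimensional space $V(F_{j-1}\cup\{z\})$. On this space, the norms of $L_p(\mu_j')$ and $H$ are equivalent. Consistency therefore yields an $n_j>n_{j-1}$ such that
$$E_j:=\{\|f_{D_{n_j}}-f_j\|_H\le1/2\}\quad\text{satisfies}\quad P_{\mu_j'}^{n_j}(E_j)\ge1-2^{-j}.$$

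Now that $n_j$ is fixed, Step 2 provides a finitely supported $\nu$ on new points with
$$\nu(\mathcal X)\le2^{-j}/n_j,\qquad[\nu]_s\le2,\qquad\|f_j\|_{L_p(\nu)}>(j+1)\tau^{-1/p}.$$
Give its atoms the label $0$, and put $\nu_j:=a_j\delta_z+\tau\nu$. The cost of $\nu_j$ is at most $\varepsilon_j/2+3\tau=\varepsilon_j$.

*Step 4: the limit.* By Lemma A.4, $P:=P_\mu$ belongs to $\mathcal P_s$. By construction, $\mathcal R^*=0$ and $\mathbb E\exp(Y^2)<\infty$. Inequality (3) and Lemma A.4 give $P^{n_j}(E_j)\ge1-3\cdot2^{-j}$.

Let $\nu$ and $\tau$ be those of stage $j$. Since $[\nu]_H\le2$, on $E_j$ we have
$$\|f_{D_{n_j}}\|_{L_p(\nu)}\ge(j+1)\tau^{-1/p}-1\ge j\tau^{-1/p}.$$
Finally, $f^*=0$ on the atoms of $\nu$, and $P_X\ge\tau\nu/2$. This gives the assertion. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* We use the leave-one-out stability of SVMs (Bousquet and Elisseeff, 2002; Zhang, 2003), applied only to the upper tail of the loss.

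Fix $P\in\mathcal P_q$ and write $f_n:=f_{D_n,\lambda_n}$. There is a $c>0$ with $\lambda_n\ge cn^{-\min\{1,\theta\}}$ for all $n$. Put
$$B_n^2:=\frac{\mathcal R^*+2}{\lambda_n}=O(n),\qquad u_f(x,y):=1+\kappa(x)^q+\psi(y-f(x)).$$
Let $\gamma\in(0,1)$, and choose $h\in H$ with $\mathcal R_P(h)<\mathcal R^*+\gamma$. By Lemma A.1, choose $T\ge1$ with $\inf\mathcal R^T_P\ge\mathcal R^*-\gamma$ and $\mathbb E(\kappa(X)^q-T)_+<\gamma$. Let $\Omega_n$ be the event that
$$\mathcal R_{D_n}(h)+\lambda_n\|h\|_H^2\le\mathcal R^*+\gamma,\qquad\sup_{\|f\|_H\le B_n}|\mathcal R^T_{D_n}(f)-\mathcal R^T_P(f)|\le\gamma,\qquad\sum_{i\le n}(\kappa(x_i)^q-T)_+\le\gamma n .$$
Its probability tends to $1$ by Lemma A.2 and the law of large numbers. Put $S_n:=\{u_h\le\gamma n\}\subseteq\mathcal X\times\mathbb R$.

*Step 1: test points outside $S_n$.* On $\Omega_n$, we have $\|f_n-h\|_H\le2B_n$. Also $B_n^p\le Cn^{1-p/q}$. Outside $S_n$, we have $n<u_h/\gamma$, and everywhere $\kappa^p\le u_h^{p/q}$. So (1) gives, on $\Omega_n$ and outside $S_n$,
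$$\psi(y-f_n(x))\le C\big(u_h+B_n^p\kappa^p\big)\le C\gamma^{-1}u_h .$$
Since $u_h$ is integrable, the integral of this loss over the complement of $S_n$ tends to $0$, uniformly on $\Omega_n$.

*Step 2: adding a test point.* Let $(x_{n+1},y_{n+1})$ be a further independent observation. Let $g$ minimize
$$\frac1n\sum_{i\le n+1}\psi(y_i-f(x_i))+\lambda_n\|f\|_H^2,$$
and let $g_i$ minimize the same expression without its $i$-th summand. Thus $g_{n+1}=f_n$. Put $u_i:=u_g(x_i,y_i)$ and
$$G:=\Big\{\sum_{i\le n+1}(u_i-3T)_+\le6\gamma n\Big\}.$$
This event is invariant under permutations of the $n+1$ observations.

We claim that $\Omega_n\times S_n\subseteq G$. On $\Omega_n\times S_n$, comparison with $h$ shows that the objective at $g$ is at most $\mathcal R^*+2\gamma$. Hence $\|g\|_H\le B_n$, and therefore $\mathcal R^T_{D_n}(g)\ge\mathcal R^*-2\gamma$. Subtracting gives
$$\sum_{i\le n+1}\big(\psi(y_i-g(x_i))-T\big)_+\le4\gamma n .$$
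Together with $\sum_{i\le n+1}(\kappa(x_i)^q-T)_+\le2\gamma n$, this proves the claim.

*Step 3: stability.* The optimality condition for $g$ reads $2n\lambda_ng=\sum_i\xi_i\Phi(x_i)$, with $\xi_i\in\partial\psi(y_i-g(x_i))$. So $\xi_i\Phi(x_i)/n$ is a subgradient at $g$ of the objective that defines $g_i$. Strong convexity gives $\|g-g_i\|_H\le|\xi_i|\kappa(x_i)/(2n\lambda_n)$. By (1),
$$|g(x_i)-g_i(x_i)|\le\frac{|\xi_i|\kappa(x_i)^2}{2n\lambda_n}\le C\,\frac{u_i^{1-1/p+2/q}}{n\lambda_n}=Cu_i^{1/p}\,\frac{u_i^{1-\theta}}{n\lambda_n}.$$
On $G$, and for $n\ge3T$, we have $1\le u_i\le7n$. The last fraction is then at most $7/c$. By (1) again,
$$\psi(y_i-g_i(x_i))\le Au_i\quad\text{on }G,$$
where the constant $A$ does not depend on $\gamma$, $T$ or $n$.

*Step 4: conclusion.* By Steps 2 and 3 and exchangeability,
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\int_{S_n}\big(\psi(y-f_n(x))-3AT\big)_+dP\Big]\le\frac1{n+1}\,\mathbb E\Big[\mathbf 1_G\sum_{i\le n+1}\big(\psi(y_i-g_i(x_i))-3AT\big)_+\Big]\le6A\gamma .$$
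On $\Omega_n$, Lemma A.2 also gives
$$\mathcal R_P^{3AT}(f_n)\le\mathcal R_{D_n}(f_n)+o_P(1)\le\mathcal R^*+\gamma+o_P(1).$$
Combining these bounds with Step 1 and Markov's inequality, we obtain
$$\limsup_nP^n\big(\mathcal R_P(f_n)>\mathcal R^*+2\gamma+\sqrt\gamma\big)\le6A\sqrt\gamma .$$
Since $\gamma$ is arbitrary, the SVM is consistent. ∎

*Proof of Proposition 4.3.* Fix $\Gamma>1$, and first consider a weighted Gaussian kernel. For large $W$, let $x$ be a point of smallest norm with $w(x)=W$. Then $|x|\ge1$. With $e:=x/|x|$, we have $w\le W$ on the segment $[x-e,x]$.

Suppose that $w(z)=W/(2\Gamma)$ for some $z$ on this segment. Take $Z:=\{z\}$ and $g:=\Phi(z)/w(z)^2$. Then $g(z)=1$ and $g(x)\ge2\Gamma e^{-1/2}\ge\Gamma$, while $k(z,z)=W^2/(2\Gamma)^2$.

Otherwise, $w>W/(2\Gamma)$ on the whole segment. Put $h:=1/(2\Gamma)$, $z:=x-e$, $z':=z+he$, $Z:=\{z,z'\}$ and
$$g:=\frac2{Wh^2}\Big(\frac{\Phi(z')}{w(z')}-\frac{\Phi(z)}{w(z)}\Big).$$
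On $Z$, we have $|g|\le2h^{-2}(1-e^{-h^2/2})\le1$. At $x$,
$$g(x)=2h^{-2}\big(e^{-(1-h)^2/2}-e^{-1/2}\big)\ge\frac2{3h}\ge\Gamma .$$
In both cases, (b) holds with $c=(2\Gamma)^{-2}\big(1-e^{-1/(8\Gamma^2)}\big)$.

For the fractional Brownian kernel, let $k_0(s,t):=\frac12(|s|^\alpha+|t|^\alpha-|s-t|^\alpha)$ on $\mathbb R$, and put
$$\varphi_h:=k_0(\cdot,1+h)-\tfrac12\big(1+(1+h)^\alpha\big)k_0(\cdot,1).$$
As $h\downarrow0$, both $\varphi_h(1)$ and $\varphi_h(1+h)$ are $O(h^\alpha)$, whereas $\varphi_h(2)=\alpha(1-2^{\alpha-2})h+O(h^2)$. Since $1<\alpha<2$, we can fix $h\in(0,1)$ with
$$|\varphi_h(2)|>\Gamma\max\{|\varphi_h(1)|,|\varphi_h(1+h)|\}.$$
The Gram matrix of $k_0$ on $\{1,1+h\}$ is invertible. For a unit vector $e$, we have $R^{-\alpha}k(Rse,Rte)=k_0(s,t)+R^{-\alpha}$. Take $Z:=\{Re,R(1+h)e\}$ and $x:=2Re$, with $R$ determined by $\kappa(x)=W$. Let $g$ be the expansion with the coefficients of $\varphi_h$, scaled so that $\max_Z|g|=1$. Then (a) to (c) hold for large $W$. ∎

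*Proof of Theorem 4.4.* First suppose that $\lambda_n\ge\lambda>0$ infinitely often. Take an atom of mass $1$ with label $0$, and an atom $z$ of small mass with label $1$. Along the subsequence, $\|f_{D_n,\lambda_n}\|_H^2\le\mathcal R_{D_n}(0)/\lambda\to\mathcal R_P(0)/\lambda$. If the mass of $z$ is small enough, this forces $|f_{D_n,\lambda_n}(z)|\le1/2$ eventually along the subsequence. So $\lambda_n\to0$ is necessary.

Now suppose that $\lambda_nn^\theta\to0$ along an infinite set $I\subseteq\mathbb N$. We construct a counterexample by Lemma A.4 with $s=q$.

*Step 1: the new atoms.* At stage $j$, write $F:=F_{j-1}$, and let $f^0\in V(F)$ interpolate the earlier labels. Choose $\Gamma>1$ with $\varepsilon_j(\Gamma/2)^p\ge18j^3$. For large $n\in I$, put
$$t:=\frac{\varepsilon_jn}{9j}\ge1,\qquad W:=t^{1/q},\qquad b:=t^{1/p},$$
and take $Z$, $x$ and $g$ from Definition 4.2. Below, $O$ and $o$ refer to $n\to\infty$ in $I$ with $j$ fixed, and are uniform in the sample. Property (b) gives
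$$\|f\|_H\le\frac{\sqrt{2/c}}{W}\max_Z|f|\qquad\text{for }f\in V(Z).\tag{4}$$
By (b), (c) and (4), $\kappa$ has order $W$ on $Z\cup\{x\}$. These points therefore lie outside $F$ for large $n$. Also $x\notin Z$, by (c).

Let $\nu_j$ give each $z\in Z$ mass $j/n$ and label $bg(z)$, and give $x$ mass $1/(jn)$ and label $0$. Each of the three terms in its cost is at most $3jt/n=\varepsilon_j/3$.

Let $E$ be the event that all observed inputs lie in $F\cup Z$ and that every point of $Z$ is observed. Since $1\le\mu_j(\mathcal X)\le2$,
$$P_{\mu_j}^n(E)\ge1-2e^{-j/2}-1/j .$$

*Step 2: old and new atoms decouple.* Apply (C) to an orthonormal basis of $V(F)$. This gives
$$\sup\{\|\Pi_F\Phi(x')\|_H:\ \kappa(x')\le W\}=o(W).\tag{5}$$
By (4) and (5), $\|\Pi_Zf\|_H\le\|f\|_H/2$ for all $f\in V(F)$ once $n$ is large. Hence every $f=f_F+f_Z$ with $f_F\in V(F)$ and $f_Z\in V(Z)$ satisfies
$$\|f_F\|_H^2+\|f_Z\|_H^2\le2\|f\|_H^2,\qquad\|f\|_H\le\sqrt2\big(\|\Pi_Ff\|_H+\|\Pi_Zf\|_H\big).\tag{6}$$
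The second inequality follows from the first and from $\|f\|_H^2=\langle\Pi_Ff,f_F\rangle+\langle\Pi_Zf,f_Z\rangle$.

Let $f^1\in V(F\cup Z)$ interpolate the labels on $F\cup Z$. Then $\Pi_Ff^1=f^0$ and $\Pi_Zf^1=bg$. Since $b/W=t^{\theta/2}\ge1$, (4) and (6) give $\|f^1\|_H=O(b/W)$.

*Step 3: the SVM overshoots.* On $E$, the function $f^1$ has empirical risk $0$. The SVM $\hat f:=f_{D_n,\lambda_n}$ therefore satisfies
$$\mathcal R_{D_n}(\hat f)+\lambda_n\|\hat f\|_H^2\le\lambda_n\|f^1\|_H^2=O(\lambda_nn^\theta)=o(1).$$
In particular, $\|\hat f\|_H\le\|f^1\|_H=O(b/W)$, and every single observation has loss $o(n)$. By (1),
$$\hat f(z)=bg(z)+o(b)\qquad\text{for }z\in Z .$$

By the representer theorem, $\hat f=\hat f_F+\hat f_Z$ with $\hat f_F\in V(F)$ and $\hat f_Z\in V(Z)$. By (5) and (6), $\hat f_F=o(b)$ on $Z\cup\{x\}$. So $\hat f_Z-bg$ is $o(b)$ on $Z$. By (4), its norm is $o(b/W)$, and hence it is $o(b)$ at $x$ as well. Thus
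$$\hat f(x)=bg(x)+o(b).$$
Fix $n_j:=n\in I$ so large that $n_j>n_{j-1}$, all the above requirements hold, and $|\hat f(x)|\ge\Gamma b/2$ on $E$.

*Step 4: the limit.* By Lemma A.4, $P:=P_\mu$ belongs to $\mathcal P_q$. With $P^{n_j}$-probability at least $1-2e^{-j/2}-1/j-2^{-j}$,
$$\|f_{D_{n_j},\lambda_{n_j}}-f^*\|_{L_p(P_X)}^p\ge\frac{(\Gamma b/2)^p}{2jn_j}=\frac{\varepsilon_j(\Gamma/2)^p}{18j^2}\ge j .$$
So the SVM is not consistent for $P$.

For $q=p$, we have $\theta=0$, and the two necessary conditions contradict each other. This proves (i). Part (ii) follows from Theorem 4.1. ∎

*Proof of Corollary 4.5.* The stated inequality for $q$ is equivalent to $\theta\ge1/p^*$. If it holds, then $n\lambda_n^{p^*}\to\infty$ implies the condition of Theorem 4.1, whose proof needs only a measurable kernel with separable RKHS.

If it fails, choose $a$ with $\theta<a<1/p^*$, and put $\lambda_n:=n^{-a}$. Then $\lambda_n\to0$ and $n\lambda_n^{p^*}\to\infty$, but $\lambda_nn^\theta\to0$. By Example 3.4, Proposition 4.3 and Theorem 4.4, the SVM with the exponential kernel is inconsistent for some $P\in\mathcal P_q$. ∎
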